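# LAGRANGEAN RELAXATION WITH RANDOM DATA AND A CHARACTERIZATION OF THE NORMAL LAW

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a 0-1 program in $n$ variables over an arbitrary set $X$, with a fixed number of dualized inequality constraints. The costs and constraint coefficients are independent, each row having its own law of finite positive variance. We show that the best Lagrangean bounds give a subexponential search tree for every $X$ and every right-hand side if and only if all these laws are centered normal.

For centered normal data, the worst-case tree size under variable branching is $\exp(n^{1/2+o(1)})$. For any other laws there is an $X$ with polynomial-time subproblems on which every method that learns about $X$ only through linear subproblems needs $2^{\Omega(n)}$ of them to prove optimality. For the same laws, variable branching needs $\exp(n^{1/5-o(1)})$ nodes on a shortest path problem with one side constraint in a suitable series-parallel network. All bounds hold with high probability.

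## 1. INTRODUCTION

Let $X\subseteq\{0,1\}^n$ be the solution set of some specially structured constraints, and let $m$ further constraints be imposed:

$$\text{(P)}\qquad \text{Minimize } cx \quad\text{subject to}\quad Ax\ge b,\quad x\in X .$$

For $\lambda\ge0$ the Lagrangean relaxation is

$$(\mathrm{PR}_\lambda)\qquad \text{Minimize } cx+\lambda(b-Ax)\quad\text{subject to}\quad x\in X .$$

Geoffrion [10] showed how such subproblems can be used in branch-and-bound to fathom, to restrict ranges, and to generate cuts and penalties. His scheme applies to any $X$ over which linear functions are easily minimized.

This paper asks how much the scheme, or any refinement of it, can guarantee in that generality. We take a favorable setting: $m$ is fixed, and $c$ and $A$ are drawn independently at random after $X$ and $b$ have been chosen. The answer depends sharply on the law of the data. Centered normal data make the search subexponential for every $X$. Any other laws of finite positive variance, however close to normal, admit an $X$ for which a single dualized constraint makes it exponential.

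Earlier upper bounds on tree size concern particular structures. For $X=\{0,1\}^n$, fixed $m$ and suitable $b$, Dey, Dubey and Molinaro [6] obtained polynomial trees for uniform data, and Borst, Dadush, Huiberts and Tiwari [2] did so for normal data. Borst, Dadush and Mikulincer [3] extended this to many logconcave and discrete laws. Our results show that this insensitivity to the law fails for general $X$. Dey, Molinaro and Xu [8] treat decomposition of random two-stage packing programs. Beier and Vöcking [1] allow arbitrary $X$, but their algorithm needs a pseudopolynomial method for (P) itself.

The classical lower bounds of Jeroslow [11] and Chvátal [5] use deterministic or perfectly correlated data. Those of Frieze [9] for the asymmetric traveling-salesman problem, and of Dey, Dubey and Molinaro [7] for a perturbed cross-polytope, involve exponentially many relaxed or random constraints. We know of no earlier superpolynomial lower bound with independent costs and one random dualized constraint. Nor do we know of a subexponential bound on the tree that is valid for all $X$.

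Sec. 2 proves the lower bounds for data that are not centered normal. Sec. 3 proves nearly matching upper and lower bounds for centered normal data. Sec. 4 records what remains open.

### 1.1 Three Examples

The lower bounds use the following structures.

*Example 1.* A *lane* is a list of disjoint groups of variables. A *selection* sets exactly one variable in each group to 1. This is the multiple choice structure of [10, Example 2].

*Example 2.* Regard each group as a bundle of parallel arcs, and a lane as its bundles placed in series. A *stage* is two lanes in parallel. Let $X$ be the set of paths through $K$ stages in series, with any leftover variables fixed at 0. The network is acyclic and series-parallel. Its flow constraints are totally unimodular, so Geoffrion's Integrality Property holds.

*Example 3.* For $Z\subseteq\{0,1\}^n$, let $Z^\rho$ be the set of 0-1 vectors within Hamming distance $\rho$ of $Z$. We take $X=Z^\rho$, where $Z$ is either a short list of vectors or the set of paths through one stage. Linear minimization over $X$ takes polynomial time, also with some variables fixed. Sorting suffices in the first case. In the second, for each lane, dynamic programming distributes the allowance $\rho$ among its groups and the remaining variables.

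### 1.2 Notation and assumptions

Let $G$ be the matrix whose row 0 is $-c$ and whose other rows are those of $A$. Its columns are $g_1,\dots,g_n$, and $\|G\|$ is its Frobenius norm. The entries are independent. Those in row $i$ have a common law of finite positive variance, which does not depend on $n$. The data are *centered normal* if all $m+1$ laws are normal with mean zero.

The set $X$ and the vector $b$ may depend on $n$ and on the laws, but not on $G$. "With high probability" (w.h.p.) refers to $n\to\infty$ with $m$ and the laws fixed.

As in [10], $v(\cdot)$ denotes optimal value and Co denotes convex hull. An infeasible minimization has value $+\infty$. A *face* $F$ of the cube is obtained by fixing some variables. Its best Lagrangean bound is

$$v(D|F)=\sup_{\lambda\ge0}\ \min_{x\in X\cap F}\,[cx+\lambda(b-Ax)]=\min\{cx: Ax\ge b,\ x\in \mathrm{Co}(X\cap F)\}.\tag{1}$$

The second equality is linear programming duality [10, Theorem 1].

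A *tree* is formed by repeatedly separating a face on a free variable. It is *complete* if $v(D|F)\ge v(P)$ at every leaf. Let $T(P)$ be the least number of leaves of a complete tree. *Best-bound search* always processes a face of least bound (1). It produces a complete tree and separates only *live* faces, meaning those whose bound is finite and at most $v(P)$.

A set $Y\subseteq\{0,1\}^n$ *shatters* a set of coordinates if it shows every 0-1 pattern on them. The largest size of such a set is $\mathrm{vc}(Y)$. We use two standard facts.

* Sauer's lemma [16]: if $\mathrm{vc}(Y)\le k\le d$, then $Y$ shows at most $(ed/k)^k$ patterns on any $d$ coordinates.
* Hoeffding's inequality: for independent fair signs $\xi_j$ and $s>0$, we have $\Pr(\sum_j\xi_jd_j\ge s)\le\exp(-s^2/(2\sum_j d_j^2))$.

## 2. DATA THAT ARE NOT CENTERED NORMAL

**Theorem 1.** Suppose that the data are not centered normal.

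**A.** There is an $\varepsilon>0$, and for each large $n$ there are a set $X$ as in Example 3 and a vector $b$, such that w.h.p. (P) is feasible and the following holds. Any system of linear inequalities that is valid for $X$, and that together with $Ax\ge b$ and $x\in\{0,1\}^n$ implies
$$cx\ge v(P)-\varepsilon n,$$
has at least $2^{\varepsilon n}$ members. In particular, $T(P)\ge2^{\varepsilon n}$.

**B.** For each large $n$ there are a set $X$ as in Example 2 and a vector $b$ such that w.h.p. (P) is feasible and
$$T(P)\ge 2^{\,n^{1/5}/\ln n}.$$

To begin the proof, choose a row $a$ of $A$ such that $c$ and $a$ are not both centered normal. Give every other row the right-hand side $-n^2$. W.h.p. those rows hold on the whole cube, so we may take $m=1$.

For $z\in\mathbb R^2$ write $z[\lambda]=z_0+\lambda z_1$. If $ax\ge b$ and $\lambda\ge0$, then

$$-cx\le (Gx)[\lambda]-\lambda b,\tag{2}$$

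with equality when $ax=b$.

We shall find two lanes that are equally good at some multiplier but give different values of $ax$. A mixture of them will then be better than either one.

### 2.1 Two lanes that cross

For $q\ge1$ and $\lambda>0$ define the convex function
$$h_q(\lambda)=E\max_{j\le q}g_j[\lambda].$$

**Lemma 1.** There are nonempty finite sums $f_i=\sum_q t_{iq}h_q$ $(i=1,2)$ with positive coefficients, and a point $\lambda_0>0$ at which every $h_q$ involved is differentiable, such that

$$\begin{aligned}|f_1(\lambda_0+\tau)-\varphi-(\alpha+\sigma)\tau|&\le\Gamma\tau^2,\\ |f_2(\lambda_0+\tau)-\varphi-(\alpha-\sigma)\tau|&\le\Gamma\tau^2\end{aligned}\qquad(|\tau|\le\tau_0)\tag{3}$$

for some constants $\varphi$, $\alpha$, $\sigma>0$, $\Gamma>0$ and $0<\tau_0\le\lambda_0/2$.

*Proof.* We first show that the $h_q$ are not all multiples of one function. The argument combines the fact that expected maxima determine a law [4] with Pólya's characterization of the normal law [14].

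Let $Q_\lambda$ be the quantile function of $g_1[\lambda]$. Then
$$h_q(\lambda)=q\int_0^1Q_\lambda(u)\,u^{q-1}\,du .$$
Suppose the $h_q$ were all multiples of one function. For any $\lambda,\lambda'>0$, some nontrivial linear combination of $Q_\lambda$ and $Q_{\lambda'}$ would be orthogonal to all polynomials, and would therefore vanish almost everywhere. Both functions are nondecreasing and nonconstant, so each would be a positive multiple of the other. Thus $g_1[\lambda]$, divided by its standard deviation, would have a law $\nu$ independent of $\lambda$.

Let $s_0,s_1$ be the standard deviations of $c_1,a_1$. Letting $\lambda$ tend to $0$ and to $\infty$ shows that $-c_1/s_0$ and $a_1/s_1$ both have law $\nu$. Taking $\lambda=s_0/s_1$ shows that $(\xi+\xi')/\sqrt2$ has law $\nu$ whenever $\xi,\xi'$ are independent with law $\nu$. Hence $\nu$ has mean zero. By iteration and the central limit theorem it is normal, contrary to hypothesis.

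Now $h_2-h_1>0$ everywhere, so some ratio $h_q/(h_2-h_1)$ is nonconstant. It is locally Lipschitz, so its derivative is nonzero on a set of positive measure. A convex function of one variable has a second-order Taylor expansion at almost every point. Choose $\lambda_0$ in that set so that $h_1,h_2,h_q$ all have such expansions there.

Let $t$ be the value of the ratio at $\lambda_0$, and put $f=h_q-t(h_2-h_1)$. Then $f(\lambda_0)=0$ and $f'(\lambda_0)\ne0$. Change the sign of $f$ if necessary to make $f'(\lambda_0)>0$. Write $f=f_1-f_2$ by collecting its positive and negative terms, and add $h_1$ to both parts. The Taylor expansions give (3). QED

A lane of *type $i$* and *scale $L$* has $\lceil t_{iq}L\rceil$ groups of size $q$ for each $q$ occurring in $f_i$. For such a lane, let $S(\lambda)$ be the maximum of $(Gx)[\lambda]$ over its selections. Its *best selection* is the maximizer at $\lambda_0$, with ties in each group broken by index. Let $W$ be the value of $ax$ at the best selection.

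If $g^*$ is the column so chosen from a group of size $q$, then $Eg^*[\lambda]\le h_q(\lambda)$, with equality at $\lambda_0$. The constraint coefficient of $g^*$ therefore has mean $h_q'(\lambda_0)$. Both $S(\lambda)$ and $W$ are sums of $O(L)$ independent terms of bounded variance. Hence, uniformly for $|\lambda-\lambda_0|\le\tau_0$,

$$E|S(\lambda)-Lf_i(\lambda)|=O(\sqrt L),\qquad E|W-Lf_i'(\lambda_0)|=O(\sqrt L).\tag{4}$$

Form the network of Example 2 with an odd number $K$ of stages, each having one lane of each type. Let $L$ be the largest scale for which at most $n$ arcs are needed. Fix $0<\tau\le\tau_0$. Let $R$ be the sum of the absolute deviations in (4), over all $2K$ lanes and over $\lambda\in\{\lambda_0-\tau,\lambda_0,\lambda_0+\tau\}$. Thus $ER=O(K\sqrt L)$. Put
$$V=KL(\varphi-\lambda_0\alpha).$$

A path $z$ uses $K/2+s$ lanes of type 1, where $|s|\ge1/2$. Take $\lambda=\lambda_0-\tau\,\mathrm{sign}(s)$. By (3),
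$$(Gz)[\lambda]\le L\,[K\varphi+(K\alpha+2s\sigma)(\lambda-\lambda_0)+K\Gamma\tau^2]+R .$$
So every path $z$ has a multiplier $\lambda\in(0,2\lambda_0)$ with

$$(Gz)[\lambda]-\lambda\alpha KL\ \le\ V-L(\sigma\tau-K\Gamma\tau^2)+R.\tag{5}$$

### 2.2 Proof of Part A

We exhibit many 0-1 vectors that must be excluded, only a few of which violate any one valid inequality. This is in the spirit of the hiding sets of Kaibel and Weltge [12]. The splitting of a random sum in the next proof is a standard device (cf. [13]).

**Lemma 2.** Let $z^1,z^2\in\{0,1\}^n$ and $1\le\rho\le n$. Suppose $\pi x\le\pi_0$ is valid for $\{z^1,z^2\}^\rho$. Form $x$ by copying each coordinate from $z^1$ or $z^2$ according to independent fair coins. Then
$$\Pr(\pi x>\pi_0)\le2e^{-\rho^2/(8n)}.$$

*Proof.* Put $\bar z=(z^1+z^2)/2$ and $d_j=\pi_j(z^2_j-z^1_j)$. Let $J$ index the $\rho$ largest of the $|d_j|$, and let $d^*$ be the least of these.

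Alter $z^1$ to agree with $z^2$ at the $j\in J$ with $d_j>0$. Alter $z^2$ to agree with $z^1$ at the $j\in J$ with $d_j<0$. The inequality holds at both altered vectors, and averaging gives
$$\pi_0\ge\pi\bar z+\tfrac12\sum_{j\in J}|d_j|.$$
On the other hand, $\pi x=\pi\bar z+\frac12\sum_j\xi_j|d_j|$ with independent fair signs $\xi_j$. Let $N$ count the negative signs in $J$. A violation requires
$$\sum_{j\notin J}\xi_j|d_j|>2Nd^*.$$

This is impossible if $d^*=0$. Otherwise it requires that $N<\rho/4$ or that the left side exceed $\rho d^*/2$. By Hoeffding's inequality, these events have probabilities at most $e^{-\rho/8}$ and $e^{-\rho^2/(8n)}$. QED

Take $K=1$, so that $L=\Theta(n)$, and let $Z$ be the set of paths. Fix $\tau$ so small that $\gamma=(\sigma\tau-\Gamma\tau^2)/3$ is positive. Put
$$X=Z^\rho,\qquad \rho=\lfloor\delta n\rfloor,\qquad b=\alpha L-L^{2/3},$$
where $\delta>0$ is a small constant. By the law of large numbers and Markov's inequality, w.h.p. $\|G\|\le C_1\sqrt n$ and $R\le L^{3/5}$, where $C_1$ depends only on the laws. Fix such a $G$, with $n$ large.

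Let $z^1,z^2$ be the best selections of the two lanes. Since $az^1\ge(\alpha+\sigma)L-R>b$, (P) is feasible.

Any feasible $x$ differs from some path in at most $\rho$ coordinates. By (2), (5) and the Cauchy–Schwarz inequality,
$$-cx\le V-3\gamma L+R+2\lambda_0L^{2/3}+(1+2\lambda_0)\sqrt\rho\,\|G\| .$$
For small enough $\delta$, it follows that

$$v(P)\ge-V+2\gamma L.\tag{6}$$

The midpoint $\bar z$ of $z^1$ and $z^2$ satisfies $|a\bar z-\alpha L|\le R$ and $|c\bar z+V|\le(1+\lambda_0)R$. Draw $x$ as in Lemma 2. Then $E\|Gx-G\bar z\|_2^2\le\|G\|^2/4$, so $\|Gx-G\bar z\|_2\le\|G\|$ with probability at least $3/4$. In that event, by (6),
$$ax\ge b\qquad\text{and}\qquad cx<-V+\gamma L\le v(P)-\gamma L .$$

If $\varepsilon n\le\gamma L$, a system as in Part A must exclude every such $x$. By Lemma 2 it has at least $\frac38e^{\rho^2/(8n)}$ members. This exceeds $2^{\varepsilon n}$ when $\varepsilon$ is a small enough constant.

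Finally, consider a leaf $F$ of a complete tree. For some $\lambda\ge0$,
$$cx+\lambda(b-Ax)\ge v(P)-\varepsilon n\qquad\text{on }X\cap F.$$
The Hamming distance from $x$ to $F$ is an affine function on the cube. Adding a large multiple of it to the left side gives an inequality valid for all of $X$. These inequalities, one for each leaf, form a system as in Part A. QED

### 2.3 Proof of Part B

Here the stages act as nearly identical items in a parity example of Jeroslow's kind [11]. The count of leaves follows the adversary method of Pudlák and Impagliazzo [15].

Let $K$ be the least odd integer above $4n^{1/5}/\ln n$. Then $L=\Theta(n/K)$ and $K\sqrt L=o(L/K)$. Let $X$ be the set of paths, and put
$$b=\alpha KL,\qquad \tau=\frac{\sigma}{2\Gamma K},\qquad R'=R+(1+\lambda_0)\sqrt K\,\|G\|.$$
Since $ER'=O(K\sqrt L)$, w.h.p. $R'<\sigma^2L/(8\Gamma K)$. Fix such a $G$, with $n$ large. By (2) and (5),

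$$v(P)\ge-V+\frac{\sigma^2L}{4\Gamma K}-R>-V+R'.\tag{7}$$

Walk down a complete tree at random, assigning routes to stages along the way. Let $j$ be the arc on which the current face is separated. If its stage already has a route, go to the child that agrees with the route. Otherwise toss a fair coin.

* On heads, go to the child $x_j=1$. Assign the best selection of the lane containing $j$, with $j$ substituted in its own group.
* On tails, go to the child $x_j=0$. Assign the best selection of the other lane.

Suppose a face $F$ is reached after at most $K/4$ tosses. Complete the assigned routes to a path $x^+$ by using the best selection of type 1 in every remaining stage. Define $x^-$ likewise with type 2. Both paths lie in $X\cap F$. Each differs in at most $K/2$ coordinates from a path made entirely of best selections. Consequently
$$(Gx^\pm)[\lambda_0]\ge KL\varphi-R',$$
$$ax^+\ge b+\tfrac12\sigma KL-R'>b,\qquad ax^-\le b-\tfrac12\sigma KL+R'<b .$$

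In particular, (P) is feasible. Some convex combination $x$ of $x^+$ and $x^-$ has $ax=b$, and hence $cx\le-V+R'$. By (1) and (7), $v(D|F)<v(P)$, so $F$ is not a leaf.

The walk therefore makes more than $K/4$ tosses. The leaf at which it ends determines their outcomes, so every leaf is reached with probability less than $2^{-K/4}$. Thus $T(P)\ge2^{K/4}$. QED

### 2.4 Further remarks

Part A is not confined to branch-and-bound. Minimizing any linear function over $X$, with or without fixed variables, reveals at most one point of $X$ and one valid inequality. Suppose fewer than $2^{\varepsilon n}$ such subproblems have been solved. Then some 0-1 vector satisfies $Ax\ge b$, beats the optimum by $\varepsilon n$, and could be added to $X$ without invalidating any answer. No choice of multipliers avoids this, nor does any penalty or cut deduced from the answers.

Separation on general linear disjunctions is also covered, provided that the new constraints are dualized. Each leaf again supplies one valid inequality.

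Part A implies that its set $X$ has no short description by inequalities in the original variables. Part B shows that a superpolynomial bound persists for a compact, totally unimodular system. There (1) is the ordinary linear programming bound. Taking $c_j$ and $-a_j$ uniform on $[0,1]$ gives the usual shortest path problem with a budget constraint.

## 3. CENTERED NORMAL DATA

**Theorem 2.** Suppose that the data are centered normal.

**A.** There is an absolute constant $C$ with the following property. For all large $n$, all $1\le m<n$, and every $X$ and $b$, with probability at least $1-1/n$ best-bound search creates at most
$$\exp\big(C\sqrt{mn}\,(\ln n)^{3/2}\big)$$
faces, however the separation variables are chosen.

**B.** For fixed $m\ge1$ and each large $n$, there are a set $X$ as in Example 3 and a vector $b$ such that w.h.p. (P) is feasible and
$$T(P)\ge2^{\sqrt n/\ln n}.$$

By rescaling rows we may assume that all entries of $G$ are standard normal. Put
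$$p=m+1,\qquad k=\big\lceil24\sqrt{pn\ln n}\,\big\rceil,\qquad \eta=21\sqrt p\,\ln n,\qquad\omega=(2\eta+1)\sqrt p .$$

As in [6], we charge the live faces to points of $X$ with good Lagrangean value. The analyses in [2] [3] [6] count these points after proving that the duality gap is very small. For general $X$ the gap can be of order $\sqrt n$, as the example in Sec. 3.3 shows. We argue instead that if there were too many such points, one of them would be feasible and better than optimal.

### 3.1 Two lemmas on shattered sets

The first lemma adapts Spencer's hyperbolic cosine method [17]. The difficulty is that changing the shattered coordinates may change the other coordinates arbitrarily. We handle it by a knockout tournament.

**Lemma 3.** Let $Y\subseteq\{0,1\}^n$ be fixed, with $\mathrm{vc}(Y)\ge2k$. With probability at least $1-2n^{-5}$, some $x\in Y$ has $\|Gx\|_\infty\le\eta$.

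*Proof.* Put $\theta=1/(3\sqrt p)$, and for $u\in\mathbb R^p$ let $\Phi(u)=\sum_i\cosh\theta u_i$.

Suppose that the first $2k$ coordinates are shattered. For each string $s\in\{0,1\}^k$, choose $x^s\in Y$ with $(x^s_{2j-1},x^s_{2j})=(1-s_j,s_j)$ for all $j\le k$. Set
$$u_0(s)=\sum_{l>2k}x^s_l\,g_l.$$
For $j=1,\dots,k$ and each string $s$ of length $k-j$, let $u_j(s)$ be whichever of
$$u_{j-1}(0s)+g_{2j-1},\qquad u_{j-1}(1s)+g_{2j}$$
has the smaller value of $\Phi$. The final vector $u_k$ equals $Gx$ for some $x\in Y$. The columns $g_{2j-1},g_{2j}$ are independent of all the vectors $u_{j-1}(\cdot)$.

Consider one match, with $u,u'$ fixed and $g,g'$ independent standard normal vectors. Let $\mathcal E$ be the event $\sum_i\mathrm{sign}(u_i)g_i<0$, where $\mathrm{sign}(0)=1$. Let $\kappa$ be the standard normal measure of $[0,\theta/\sqrt p\,]$. Then $\theta^2\le\kappa\le1/(7p)$. Completing the square gives
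$$E[\cosh\theta(u_i+g_i);\mathcal E]=e^{\theta^2/2}\big(\tfrac12\cosh\theta u_i-\kappa\sinh\theta|u_i|\big).$$
Since $\sinh t\ge\cosh t-1$ for $t\ge0$, we obtain

$$\begin{aligned}E[\Phi(u+g);\mathcal E]&\le e^{\theta^2/2}(\tfrac12-\kappa)\Phi(u)+1,\\ E[\Phi(u'+g');\mathcal E^c]&=\tfrac12e^{\theta^2/2}\Phi(u').\end{aligned}\tag{8}$$

Define the truncated potentials
$$\psi_j(u)=\min\big\{1,\ n^{-6}e^{-(k-j)\theta^2/2}\,\Phi(u)\big\}.$$
We claim that

$$E\min\{\psi_j(u+g),\psi_j(u'+g')\}\le\tfrac12\big(\psi_{j-1}(u)+\psi_{j-1}(u')\big)+n^{-6}.\tag{9}$$

This is trivial if $\psi_{j-1}(u)=\psi_{j-1}(u')=1$. Otherwise label the two vectors so that $\psi_{j-1}(u)<1$ and either $\psi_{j-1}(u')=1$ or $\Phi(u')\le\Phi(u)$. Bound the minimum by its first term on $\mathcal E$ and by its second on $\mathcal E^c$.

By (8), $\mathcal E$ contributes at most
$$e^{\theta^2}(\tfrac12-\kappa)\psi_{j-1}(u)+n^{-6}.$$
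The complement contributes at most $\frac12$ in the first case, and at most $\frac12e^{\theta^2}\psi_{j-1}(u')$ in the second. In both cases (9) follows from $e^{\theta^2}(1-\kappa)\le1$. In the second case we also use $\psi_{j-1}(u)\ge\psi_{j-1}(u')$.

Each coordinate of $u_0(s)$ is centered normal with variance at most $n$. Hence $\|u_0(s)\|_\infty\le4\sqrt{n\ln n}\le k\theta/2$, except with probability at most $2n^{-7}$. It follows that $E\psi_0(u_0(s))\le n^{-5}+2n^{-7}$.

Averaging (9) over the matches of each round, and using $k\le n/2$, gives
$$\Pr(\Phi(u_k)\ge n^6)\le E\psi_k(u_k)\le n^{-5}+2n^{-7}+kn^{-6}\le2n^{-5}.$$
If $\Phi(u_k)<n^6$, then $\|u_k\|_\infty\le\theta^{-1}\ln(2n^6)\le\eta$. QED

The second lemma says that lowering a threshold by $\omega$ rarely enlarges the shattered sets by much.

**Lemma 4.** Let $w$ be a standard normal row vector, and put $Y(t)=\{x\in X:wx\ge t\}$. For each fixed $t$,
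$$\Pr\big(\mathrm{vc}(Y(t+\omega))<2k\ \text{ and }\ \mathrm{vc}(Y(t))\ge50k\big)\le2^{-50k}.$$

*Proof.* Put $d=50k$. We may assume $d\le n$. Fix a set $S$ of $d$ coordinates shattered by $X$, and condition on the entries of $w$ outside $S$. For $y\in\{0,1\}^S$ let
$$H(y)=\max\Big\{\sum_{j\notin S}w_jx_j:\ x\in X,\ x_S=y\Big\}.$$

Let $\Omega$ be the set of values of $w_S$ for which $Y(t)$ shatters $S$ and $\mathrm{vc}(Y(t+\omega))<2k$. By Sauer's lemma, each $w_S\in\Omega$ satisfies
$$t\le w_Sy+H(y)<t+\omega$$
for all but at most $(25e)^{2k}\le2^{d/4}$ patterns $y$. So if $\Delta$ is the difference of two members of $\Omega$, then $|\Delta y|<\omega$ with at most $2\cdot2^{d/4}$ exceptions.

Let $J$ index the $d/2$ largest of the $|\Delta_j|$. Let $y^+,y^-\in\{0,1\}^J$ indicate the positive and negative entries of $\Delta$ in $J$. There are $2^{d/2}>2\cdot2^{d/4}$ patterns $z$ on $S\setminus J$. For at least one of them, neither $(y^+,z)$ nor $(y^-,z)$ is exceptional. Subtracting gives $\sum_{j\in J}|\Delta_j|<2\omega$, and hence $\|\Delta\|_1<4\omega$.

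Thus $\Omega$ lies in an $\ell_1$-ball of radius $4\omega$, whose volume is $(8\omega)^d/d!$. Summing over $S$ bounds the probability in the lemma by
$$\binom nd\frac{(8\omega)^d}{d!\,(2\pi)^{d/2}}\le\Big(\frac{24\,n\omega}{d^2}\Big)^d\le2^{-d},$$
since $\omega\le44p\ln n$. QED

### 3.2 Proof of Part A

Fix $\beta\in\mathbb R^p$, and let $\mathbf 1$ be the vector of ones. We claim that, except with probability at most $2n^{-5}+2^{-50k}$, one of the following holds:

(i) Some $x\in X$ has $Gx\ge\beta+\mathbf 1$.

(ii) There is a set $Y\subseteq X$ with $\mathrm{vc}(Y)<50k$ that meets every face $F$ for which $\mathrm{Co}(X\cap F)$ contains a solution of $Gx\ge\beta$.

Let $y$ be the componentwise positive part of $\beta+(\eta+1)\mathbf 1$. Suppose first that $y=0$. Then $\|Gx\|_\infty\le\eta$ implies $Gx\ge\beta+\mathbf 1$. If $\mathrm{vc}(X)\ge2k$, Lemma 3 gives (i). If not, (ii) holds with $Y=X$.

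Now suppose that $y\ne0$, and put
$$r=y/\|y\|_2,\qquad w=r^{\mathsf T}G,\qquad t=r^{\mathsf T}\beta=\|y\|_2-(\eta+1)\|r\|_1 .$$
Since $r\ge0$, the inequality $Gx\ge\beta$ implies $wx\ge t$. So $Y(t)$ meets every face described in (ii). By Lemma 4, the probability that $\mathrm{vc}(Y(t+\omega))<2k$ and (ii) fails is at most $2^{-50k}$.

For the remaining case we use rotational symmetry, as is done in [2]. Let $w'$ be an independent standard normal row, and put $G'=G+r(w'-w)$. This matrix has independent standard normal entries and is independent of $w$.

Condition on $w$, and suppose that $\mathrm{vc}(Y(t+\omega))\ge2k$. By Lemma 3, except with probability at most $2n^{-5}$, there is an $x\in Y(t+\omega)$ for which $u=G'x$ has $\|u\|_\infty\le\eta$. For this $x$,
$$Gx=u+(wx-r^{\mathsf T}u)\,r,\qquad wx-r^{\mathsf T}u\ge t+\omega-\eta\sqrt p\ge\|y\|_2 .$$
Therefore $Gx\ge y-\eta\mathbf 1\ge\beta+\mathbf 1$, which is (i). This proves the claim.

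Apply the claim to $\beta=(\zeta,b)$ for every integer $\zeta$ with $|\zeta|\le n^2$. With probability at least $1-1/n$, it holds for all of them and $\|c\|_1\le n^2$. Take $\zeta=\lfloor-v(P)\rfloor$ if (P) is feasible, and $\zeta=-n^2$ otherwise.

Alternative (i) would give a feasible solution of cost less than $v(P)$, so (ii) holds. By (1), $Y$ meets every live face. By Sauer's lemma, $|Y|\le n^{50k}$. Faces at the same depth of a tree are disjoint, so at most $n^{50k+1}$ faces are separated. QED

### 3.3 Proof of Part B

As in Sec. 2 we may take $m=1$. Fix $\delta\in(0,1/2)$. Choose $t$ so that a standard normal variable exceeds $t$ with probability $\delta$, and choose $Q$ with $(1-\delta)^Q\le\delta$.

Let $Z=\{z^1,\dots,z^Q\}$ consist of the indicator vectors of disjoint sets of size $L=\lfloor n/Q\rfloor$. Put
$$X=Z^\rho,\qquad\rho=\lceil\sqrt n/\ln n\rceil,\qquad b=t\sqrt L .$$

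The points $y^i=Gz^i/\sqrt L$ are independent standard normal vectors in the plane. With probability at least $1-2\delta$, the point $y'$ with the largest coordinate $y_0$ has $y'_1<t$, while some other point has $y_1>t$. Assume this event. Among the points with $y_1>t$, let $y''$ have the largest $y_0$.

Let $\bar y$ be the point of the segment from $y''$ to $y'$ with $\bar y_1=(t+y''_1)/2$. Almost surely
$$\gamma=\min\Big\{\min_i|y^i_1-t|,\ \ \bar y_1-t,\ \ \tfrac12(\bar y_0-y''_0)\Big\}>0,$$
and the law of $\gamma$ does not depend on $n$.

Changing $\rho$ coordinates of $x$ changes each entry of $Gx/\sqrt L$ by at most $\rho\max_{i,j}|G_{ij}|/\sqrt L$. W.h.p. this is $O(1/\sqrt{\ln n})$. So, except with further probability $o(1)$, it is less than $\gamma$.

The vector of $Z$ corresponding to $y''$ is feasible. Every feasible $x$ lies within distance $\rho$ of some $z^i$ with $y^i_1>t$. Hence
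$$-v(P)<(y''_0+\gamma)\sqrt L .$$

Let $F$ fix at most $\rho$ variables. Overwrite the two vectors of $Z$ corresponding to $y'$ and $y''$ with the fixed values. The results lie in $X\cap F$. Combine them with the weights that define $\bar y$. The resulting point $x$ satisfies
$$ax>b,\qquad -cx>(\bar y_0-\gamma)\sqrt L\ge(y''_0+\gamma)\sqrt L .$$
Thus $v(D|F)<v(P)$. A complete tree therefore has no leaf of depth at most $\rho$, and $T(P)\ge2^\rho$.

For each fixed $\delta$ this holds with probability at least $1-2\delta-o(1)$. Letting $\delta$ tend to zero slowly enough with $n$ completes the proof. QED

## 4. CONCLUSION

Geoffrion [10] stressed that the usefulness of a Lagrangean relaxation depends on the structure retained in the subproblem. Theorems 1 and 2 determine when random data make up for a bad structure. With a fixed number of dualized constraints and independent data of finite positive variance, the worst-case logarithm of the tree size is $n^{1/2+o(1)}$ for centered normal laws and $\Theta(n)$ for all others. Only for centered normal laws does a change of multipliers merely rescale the law of the Lagrangean costs. Any change in its shape can be turned into a duality gap of order $n$.

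The lower bounds concern the Lagrangean approach and do not assert that the problems are hard for every algorithm. Our examples admit pseudopolynomial dynamic programs, and Theorem 1.A does not cover methods that keep new general constraints inside the subproblem.

Three questions remain open. The first is to close the logarithmic gap in the exponent of Theorem 2. The second is whether Theorem 2.B, proved here for variable branching, extends to all methods that use linear subproblems. The third is to find the true exponent for totally unimodular structures, which Theorem 1.B shows to be at least $1/5$ when the data are not centered normal.
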